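\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[numbers]{natbib}
\newcommand{\A}{\mathcal A}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\supp}{supp}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Randomized Line Search Method and the Optimal\\
Number of Iterations for Support Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many iterations of support detection and root finding are needed to
recover a $K$-sparse support when no bound on the restricted smoothness of the loss is
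imposed. Let $\kappa$ be the ratio of the coordinatewise smoothness constant, which is
fixed by normalizing the design, to the restricted strong convexity constant. Every
deterministic method with sparse iterates needs $\Omega(\kappa K)$ iterations, whatever
its step size rule. We give a randomized method that uses $O(\kappa K)$ variables and,
up to logarithms, only $(\kappa K)^{1/3}$ iterations. Its line search involves no
curvature constant. The method applies to general convex losses and recovers the support
exactly once the signal exceeds the $\ell_\infty$ noise level. A lower bound for all
randomized methods shows that, in a wide high-dimensional range, the optimal number of
iterations is $\Theta\big((\kappa K)^{1/3}(\Lambda\log p/\log T)^{2/3}\big)$. Here $p$
is the dimension, $T$ is the size of the working set and $e^\Lambda$ is the dynamic range
of the signal.
\end{abstract}

{\bf Key words.} Support recovery, line search, active set method, randomization,
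restricted strong convexity, iteration complexity.

\section{Introduction}

In a regression problem with many more variables than observations, one usually looks
for a coefficient vector $\beta^*\in\mathbb R^p$ that has at most $K$ nonzero entries and
makes a smooth convex loss $F$ small. Many algorithms for this task alternate between two
operations. \emph{Support detection} uses the current gradient to choose a small set $\A$
of variables. \emph{Root finding} then solves
\begin{equation}\label{restricted}
\min\{F(\beta):\ \supp(\beta)\subseteq\A\}.
\end{equation}
Examples are fully corrective forward selection \cite{SSZ}, hard thresholding pursuit
\cite{Foucart,YLZ}, SDAR and GSDAR \cite{SDAR,GSDAR}, and splicing \cite{abess}. Each
iteration requires a refit and a pass over all $p$ variables, so the number of iterations
is the basic measure of their cost.

Guarantees for these methods are usually expressed through the restricted strong
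convexity (RSC) constant $m$ and the restricted strong smoothness (RSS) constant $M_s$ on
$s$-sparse directions. Li, Jiao, Lu and Kang \cite{LJLK} set out to recover the support
without restricting these constants and without using them to tune a step size. Their
algorithm SDARL keeps $T\ge K$ variables and finds its step $\tau^k$ by backtracking.
Their Theorem 3.2 gives the contraction factor
\[
1-\frac{2\sigma\tau^k m}{K+1},
\]
where $\sigma$ is the line search parameter and the guaranteed step is of order
$1/M_{2T}$. This amounts to $O(KM_{2T}m^{-1}\log(1/\epsilon))$ iterations. The bound is
asserted only until the algorithm stops, so it does not exclude stopping at a wrong
support.

Unconditional guarantees are known when $T$ is larger than $K$. Hard thresholding needs
$O(M_{O(T)}m^{-1}\log(1/\epsilon))$ iterations if $T\gtrsim (M_{O(T)}/m)^2K$ \cite{JTK},
and a regularized variant needs only $T\gtrsim(M_{O(T)}/m)K$ \cite{AS22}. Under the
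Small-Set Expansion Hypothesis, no polynomial-time method for sparse least squares can
replace this linear dependence on the condition number by a smaller power \cite{LMW}.
These results are strong when $M_T$ is bounded, but that is a real restriction. If the
columns of a linear model are normalized and have pairwise correlation $1/2$, then
$m=1/2$ and $M_T=(T+1)/2$, and no $T$ satisfies either condition.

What normalization does provide is smoothness along single coordinates, with constant
$L=M_1$. Put
\[
\kappa=L/m,
\]
so that $\kappa=2$ in the example. The guarantees known to us in terms of $\kappa$ concern
methods that bring in one variable at a time \cite{SSZ,AS21}. Forward selection, for
instance, needs $O(\kappa K\log(1/\epsilon))$ iterations \cite{SSZ}. The aim of
\cite{LJLK} thus leads to a definite question: \emph{with no restriction on RSS, and with
the best possible data-driven rule, how many iterations does support recovery take?}

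\subsection{Contribution}

We answer this question up to absolute constants.

\begin{enumerate}
\item No deterministic rule removes the linear dependence on $\kappa K$. Every
deterministic method with sparse working sets needs $\Omega(\kappa K)$ iterations, already
for noiseless least squares (Theorem \ref{thm:det}). This covers SDARL with any
deterministic line search.

\item A randomized rule gives a cubic speedup. Our algorithm RSDAR samples new variables
from a weight vector, and a line search decides how far the gradient moves the weights.
With $O(\kappa K)$ variables it matches the loss of any $K$-sparse vector in
$(\kappa K)^{1/3}$ iterations, up to logarithms (Theorem \ref{thm:rsc}). A multi-stage
version recovers the support exactly when the smallest coefficient is at least
$8\|\nabla F(\beta^*)\|_\infty/m$ (Theorem \ref{thm:supp}). If RSC is dropped as well, the
error after $N$ iterations is of order $N^{-3}$, up to logarithms, plus an unavoidable
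term $1/T$ (Theorem \ref{thm:free}).

\item The speedup is optimal, including the logarithms. In the range described in
Corollary \ref{cor:sharp}, the least number of iterations of a randomized method with
working sets of size $T$ is
\begin{equation}\label{law}
\Theta\left((\kappa K)^{1/3}\Big(\Lambda\,\frac{\log p}{\log T}\Big)^{2/3}\right),
\end{equation}
where $e^\Lambda$ bounds the ratio of the largest to the smallest nonzero coefficient.
\end{enumerate}

The closest rates come from $\ell_1$ geometry. For general smooth convex functions on an
$\ell_1$ ball, accelerated first-order methods have error $N^{-2}$ \cite{Nes05}, and this
is optimal for first-order methods up to logarithms \cite{GN}. Karmarkar, O'Carroll and
Sidford \cite{KOS} recently solved $\ell_2$--$\ell_1$ matrix games with
$\tilde O(\epsilon^{-2/3})$ matrix-vector products, and Ouyang \cite{Ouyang} obtained the
rate $N^{-3}$ for convex quadratics on the $\ell_1$ ball. Kornowski and Shamir \cite{KS}
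proved deterministic lower bounds for matrix games, and their bound for one-sided oracles
is an analogue of Theorem \ref{thm:det}. The exponent in \eqref{law} therefore has
precedents for bilinear and quadratic objectives, in models where queries need not be
sparse. Here the loss is an arbitrary convex function, all iterates are sparse, the
support is recovered, and the lower bound holds for randomized methods.

Several ingredients are borrowed. Sampling from weights, solving the sampled problem and
raising the weights of the violators is Clarkson's scheme \cite{Clarkson}. See
\cite{AKZ} for its use with large multipliers and \cite{Assadi} for an approximate
version. Mixing the weights with the uniform distribution is the fixed-share device of
\cite{HW}. Accumulated gradients drive the selection in \cite{MZ}. The passage from
estimation to exact selection is Zhang's multi-stage relaxation \cite{Zh10,Zh13}. Our hard
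instances extend the chain quadratics of \cite{Nes04}. The main new step is
Theorem \ref{thm:ls}: after a batch of random size, with probability at least $3/4$,
either the loss falls or the line search accepts a long step.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero
entries. The subvector of $\beta$ on $\A$ is $\beta_\A$. We put $\A^*=\supp(\beta^*)$, and
$\I^k$ is the complement of $\A^k$ in $\{1,\dots,p\}$. Logarithms are natural, and
\[
h_s=\frac{\log p}{\log s}\qquad(2\le s\le p).
\]
The letter $C$ denotes a sufficiently large absolute constant, which may change from line
to line.

\subsection{Organization}

Section \ref{sec:method} presents the two algorithms, and Section \ref{sec:conv} states
their guarantees. Section \ref{sec:lower} gives the lower bounds, and Section
\ref{sec:con} concludes. All proofs are in the Appendix.

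\section{Methodology}\label{sec:method}

We first describe RSDAR, which reduces the loss, and then a multi-stage version that
selects the support.

\subsection{RSDAR algorithm}

For later use we allow penalty levels $\lambda_j\ge0$ and work with
\[
P(\beta)=F(\beta)+\sum_{j=1}^p\lambda_j|\beta_j|.
\]
The basic case is $\lambda_j\equiv0$, in which root finding is exactly \eqref{restricted}.

\begin{assumption}\label{ass:L}
$F$ is convex and differentiable. For every $\beta$, every coordinate vector $e_j$ and
every $t\in\mathbb R$,
\[
F(\beta+te_j)\le F(\beta)+t\nabla_jF(\beta)+\tfrac L2t^2 .
\]
For every $\A$, the function $P$ attains its minimum over the vectors supported on $\A$.
\end{assumption}

With $n$ observations and columns of length $\sqrt n$, one can take $L=1$ for least
squares and $L=1/4$ for logistic regression, whatever the correlations are.

Let $\beta(\A)$ be the minimizer of least norm among vectors supported on $\A$, and define
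\[
f(\A)=P(\beta(\A)),\qquad
d_j(\A)=\max\{|\nabla_jF(\beta(\A))|-\lambda_j,\,0\}.
\]
The vector $d(\A)$ measures the violation of the KKT conditions.

\begin{lemma}\label{lem:kkt}
Under Assumption \ref{ass:L}, $d(\A)$ vanishes on $\A$. If $d(\A)=0$, then $\beta(\A)$
minimizes $P$. For every $j$,
\begin{equation}\label{gain}
f(\A)-f(\A\cup\{j\})\ge\frac{d_j(\A)^2}{2L}.
\end{equation}
\end{lemma}
\begin{proof} See Appendix \ref{app:kkt}. \end{proof}

Without RSS, the gains in \eqref{gain} do not add up over a batch, because the variables
with the largest violations may be near copies of one another. We therefore keep a weight
for each variable, which grows while that variable remains violated, and draw the batch
from these weights.

\begin{framed}
\noindent{\bf RSDAR Algorithm:}
\vskip1mm\hrule\vskip2mm
\noindent{\bf Step 0} Choose an integer $2\le B\le p$ and a set $\A^0$, empty by default.
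Set $\eta=(\log B)/\sqrt B$, $w^0_j=1/p$, $\beta^0=\beta(\A^0)$, $d^0=d(\A^0)$ and $k=0$.

\smallskip\noindent{\bf Step 1} (Support detection) Let $j^k$ be an index of a largest
entry of $d^k$. Draw $G$ uniformly from $\{0,\dots,B-1\}$, and draw $i_1,\dots,i_G$
independently from the distribution $w^k$. Set
\[
\A^{k+1}=\A^k\cup\{j^k,i_1,\dots,i_G\}.
\]

\noindent{\bf Step 2} (Root finding) Compute $\beta^{k+1}=\beta(\A^{k+1})$ and
$d^{k+1}=d(\A^{k+1})$. Stop if $d^{k+1}=0$.

\smallskip\noindent{\bf Step 3} (Line search) Find $\tau^{k+1}>0$ such that
\begin{equation}\label{line}
\sum_{j=1}^p w^k_j\exp\big(\tau^{k+1}d^{k+1}_j\big)=1+\eta .
\end{equation}
Set
\[
w^{k+1}_j=\frac{w^k_j\exp(\tau^{k+1}d^{k+1}_j)+\eta/p}{1+2\eta},
\]
increase $k$ by one and return to Step 1.
\end{framed}

If the algorithm stops in Step 2, we put $\tau^{k+1}=\infty$ and let all later iterates
equal $\beta^{k+1}$.

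\begin{remark}
For a given objective, the batch size $B$ is the only parameter. An iteration consists of
one refit, one gradient and the scalar equation \eqref{line}, which needs no evaluation of
$F$. After $N$ iterations, $|\A^N|\le|\A^0|+BN$.
\end{remark}

\subsection{MRSDAR algorithm}

The set $\A^N$ may contain many irrelevant variables. To remove them, we penalize only
the variables that are not currently selected, and update the selection by thresholding,
as in \cite{Zh10,Zh13}. The number of misclassified variables falls geometrically, so the
stages can be shortened geometrically too.

\begin{framed}
\noindent{\bf MRSDAR Algorithm:}
\vskip1mm\hrule\vskip2mm
\noindent Choose a sparsity bound $K\ge1$, integers $B$ and $N$, a penalty level
$\lambda\ge0$ and a threshold $\theta>0$. Set $U_0=\emptyset$.

\smallskip\noindent{\bf for} $s=0,1,\dots,\lfloor\log_2K\rfloor$ {\bf do}

Set $\lambda_j=0$ for $j\in U_s$ and $\lambda_j=\lambda$ for $j\notin U_s$.

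Run RSDAR from $\A^0=U_s$ for $N_s=\lceil2^{-s/6}N\rceil$ iterations, with output
$\hat\beta^s$.

Set $U_{s+1}=\{j:|\hat\beta^s_j|>\theta\}$.

\noindent{\bf end for}

\noindent Return the last set $U_{s+1}$.
\end{framed}

\section{Convergence Analysis}\label{sec:conv}

In this section $F$ is fixed, and probabilities refer to the draws in Step 1. We begin
with the line search.

\begin{theorem}\label{thm:ls}
Under Assumption \ref{ass:L}, equation \eqref{line} has a unique solution and each $w^k$
is a probability vector. Moreover:
\begin{enumerate}
\item[(i)] If $0\le r<s$ and $\tau^s<\infty$, then for every $j$,
\begin{equation}\label{regret}
\sum_{k=r+1}^{s}\tau^kd^k_j\le4\log p+2\eta(s-r).
\end{equation}
\item[(ii)] Let $g>0$ be determined by the history up to $(\beta^k,w^k)$. Conditionally on
that history, with probability at least $3/4$ at least one of the following holds:
\begin{equation}\label{tri}
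{\rm(a)}\ \ P(\beta^k)-P(\beta^{k+1})\ge\frac{g^2}{2L};\qquad
{\rm(b)}\ \ \|d^{k+1}\|_\infty\ge g;\qquad
{\rm(c)}\ \ \tau^{k+1}\ge\frac{\log B}{5g}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:ls}. \end{proof}

\begin{remark}
The exponent $3$ can be read off informally from this theorem. Suppose that the gap
$P(\beta^k)-P(\beta^*)$ stays near $\Delta$ for $N$ iterations. A typical iteration then
gains at most $\Delta/N$, so (c) usually holds with $g\asymp\sqrt{L\Delta/N}$. The steps
add up to about $N^{3/2}/\sqrt{L\Delta}$. For large $B$, and ignoring logarithms,
\eqref{regret} now gives an average of the vectors $d^k$ with all entries at most
$\sqrt{L\Delta}\,N^{-3/2}$. By convexity,
$\Delta\lesssim\|\beta^*\|_1\sqrt{L\Delta}\,N^{-3/2}$, that is,
$\Delta\lesssim L\|\beta^*\|_1^2N^{-3}$.
\end{remark}

The first guarantee requires neither RSC nor RSS.

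\begin{theorem}\label{thm:free}
Let Assumption \ref{ass:L} hold. For every $\beta^*$ and $N\ge2$, with probability at
least $1-e^{-N/16}$,
\[
P(\beta^N)-P(\beta^*)\le CL\|\beta^*\|_1^2\Big(\frac{h_B^2}{N^3}+\frac1{BN}\Big).
\]
\end{theorem}
\begin{proof} See Appendix \ref{app:rates}. \end{proof}

For the remaining results we add restricted strong convexity.

\begin{assumption}[RSC of order $s$]\label{ass:m}
There is $m>0$ such that
\[
F(\beta')\ge F(\beta)+\langle\nabla F(\beta),\beta'-\beta\rangle
+\tfrac m2\|\beta'-\beta\|^2\qquad\text{whenever }\|\beta'-\beta\|_0\le s.
\]
\end{assumption}

The two assumptions imply $\kappa=L/m\ge1$. No upper bound on $\kappa$ is imposed.

\begin{theorem}\label{thm:rsc}
Let $K\ge1$, $\|\beta^*_{\I^0}\|_0\le K$ and $\epsilon>0$, and put
$\Lambda=\log(e+m\|\beta^*_{\I^0}\|^2/\epsilon)$. Suppose that Assumption \ref{ass:L}
holds, that Assumption \ref{ass:m} holds with order $|\A^0\cup\A^*|+BN$, and that
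\begin{equation}\label{count}
N\ge C\Big((\kappa K)^{1/3}(h_B\Lambda)^{2/3}+\frac{\kappa K}{B}+\Lambda\Big).
\end{equation}
Then $P(\beta^N)\le P(\beta^*)+\epsilon$ with probability at least $1-e^{-N/16}$.
\end{theorem}
\begin{proof} See Appendix \ref{app:rates}. \end{proof}

\begin{remark}
The middle term of \eqref{count} asks only that the budget $BN$ of variables be at least
$C\kappa K$. When $\lambda_j\equiv0$, the conclusion and RSC give
$\frac m2\|\beta^N-\beta^*\|^2\le\epsilon+\|\nabla F(\beta^*)\|\,\|\beta^N-\beta^*\|$, and
hence
\[
\|\beta^N-\beta^*\|\le\frac2m\|\nabla F(\beta^*)\|+\sqrt{2\epsilon/m}.
\]
This is the error floor of \cite[Theorem 3.2]{LJLK}. It is now reached with no proviso
about termination and no dependence on $M_{2T}$.
\end{remark}

We turn to exact recovery. In the next assumption, $\beta^*$ plays the role of the oracle
estimator, which is the fit on the true support.

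\begin{assumption}\label{ass:sig}
The vector $\beta^*$ satisfies $\|\beta^*\|_0\le K$ and $\nabla_{\A^*}F(\beta^*)=0$. For
some $\Lambda\ge1$,
\[
\|\nabla F(\beta^*)\|_\infty\le\lambda\le\frac{m\theta}4,\qquad
2\theta\le|\beta^*_j|\le2e^{\Lambda}\theta\quad(j\in\A^*).
\]
\end{assumption}

\begin{theorem}\label{thm:supp}
Suppose that Assumptions \ref{ass:L} and \ref{ass:sig} hold, that Assumption \ref{ass:m}
holds with order $2K+BN$, and that $N$ satisfies \eqref{count} with the $\Lambda$ of
Assumption \ref{ass:sig} and a sufficiently large $C$. Then MRSDAR returns exactly $\A^*$
with probability at least $1-e^{-\sqrt N}$. On the same event it uses at most $10N$ refits
and gradients, and every refit involves at most $2K+BN$ variables.
\end{theorem}
\begin{proof} See Appendix \ref{app:supp}. \end{proof}

\begin{remark}
Consider $y=X\beta^\circ+\varepsilon$ with $\varepsilon\sim\mathcal N(0,\sigma^2I_n)$,
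columns of length $\sqrt n$ and $F(\beta)=\|y-X\beta\|^2/(2n)$. Let $\beta^*$ be the least
squares fit on $\supp(\beta^\circ)$, and put $\lambda=\sigma\sqrt{2\log(2p/\delta)/n}$.
Off the support, $\nabla_jF(\beta^*)$ is a centred Gaussian with variance at most
$\sigma^2/n$. On the support, $\beta^*_j-\beta^\circ_j$ is a centred Gaussian with
variance at most $\sigma^2/(nm)$. Since $m\le1$, a union bound shows that Assumption
\ref{ass:sig} holds with $\theta=4\lambda/m$ and probability at least $1-\delta$, provided
all nonzero $|\beta^\circ_j|$ are at least $9\lambda/m$. This signal level has order
$m^{-1}\sigma\sqrt{\log p/n}$, with no factor $\sqrt K$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

A \emph{$T$-method} works in rounds. In each round it names a set $\A$ with $|\A|\le T$,
and it learns $F(\beta)$ and the full gradient $\nabla F(\beta)$ for \emph{all} $\beta$
supported on $\A$. At the end it outputs a vector, or a support, with at most $T$ indices.
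The sets need not be nested, memory and computation are unlimited, and the method may know
all the parameters in our assumptions.

Each refit of RSDAR or MRSDAR, together with its gradient, is one round. SDARL is a
$2T$-method with one round per iteration when ties are broken so that it keeps $T$
variables. Indeed, every trial point of its line search is supported on the current set
together with the $T$ largest gradient coordinates. The same is true of hard thresholding
pursuit with any step size rule.

Call $F$ a \emph{noiseless instance} if
$F(\beta)=\frac12(\beta-\beta^*)^\top\Sigma(\beta-\beta^*)$ with $\Sigma\succeq0$. This is
a least squares loss with an exact solution. We say that it has \emph{condition $\kappa$}
if $\Sigma_{jj}\le L$ for all $j$ and $\Sigma\succeq(L/\kappa)I$, for some $L>0$. RSC then
holds at every order.

\begin{theorem}\label{thm:det}
Let $\kappa\ge3$, $T\ge K$ and $p\ge\kappa KT$. For every deterministic $T$-method with at
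most $\kappa K/6-3$ rounds, there is a noiseless instance with condition $\kappa$ on which
the output contains no index of $\A^*$. The vector $\beta^*$ has $K$ equal nonzero entries.
\end{theorem}
\begin{proof} See Appendix \ref{app:det}. \end{proof}

\begin{theorem}\label{thm:rand}
Let $T\ge2$ and $p\ge T^5$, and consider any randomized $T$-method with $N$ rounds.
\begin{enumerate}
\item[(i)] Let $\kappa\ge3$, $\Lambda\ge1$ and $T\ge\kappa K$. Put
$N_*=(\kappa K)^{1/3}(h_T\Lambda)^{2/3}$, and suppose that
$12h_T\Lambda\le N_*\le h_TK$ and $N\le N_*/120$. Then there is a noiseless instance with
condition $\kappa$, $\|\beta^*\|_0\le K$ and dynamic range at most $e^\Lambda$ on which,
with probability at least $1-1/T$, the output $\hat\beta$ satisfies
\[
\A^*\not\subseteq\supp(\hat\beta)\qquad\text{and}\qquad
F(\hat\beta)-F(\beta^*)\ge e^{-2\Lambda}m\|\beta^*\|^2 .
\]
\item[(ii)] If $h_T\le N\le T/2$, there is a noiseless instance with $\Sigma_{jj}\le L$ on
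which, with probability at least $1-1/T$,
\[
F(\hat\beta)-F(\beta^*)\ge\frac{L\|\beta^*\|_1^2\,h_T^2}{3200\,N^3}>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix \ref{app:rand}. \end{proof}

\begin{remark}
Part (ii) matches the first term in Theorem \ref{thm:free} whenever
$\log B\asymp\log T$. The second term is also necessary. If
$F(\beta)=\frac12\|\beta-\beta^*\|^2$ and $\beta^*$ has $2T$ equal nonzero entries, then
every $T$-sparse vector has loss at least $\|\beta^*\|_1^2/(8T)$.
\end{remark}

Combining the upper and lower bounds gives \eqref{law}.

\begin{corollary}\label{cor:sharp}
Let $\kappa\ge3$, $\Lambda\ge1$ and $C\kappa K\le T\le p^{1/5}$, and suppose that
\[
12h_T\Lambda\le N_*\le\min\{h_TK,\ T^{2/3}\}.
\]
Consider all problems that satisfy Assumptions \ref{ass:L}, \ref{ass:m} with order $T$,
and \ref{ass:sig}. The least number of rounds in which a randomized $T$-method returns
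$\A^*$ with probability at least $2/3$ on each of them is $\Theta(N_*)$, with absolute
constants. Deterministic $T$-methods need $\Omega(\kappa K)$ rounds.
\end{corollary}
\begin{proof} See Appendix \ref{app:sharp}. \end{proof}

The displayed condition holds, for example, when $\kappa$, $\Lambda$ and $h_T$ are bounded
and $K$ is large.

\section{Conclusion}\label{sec:con}

Without a restriction on restricted smoothness, no deterministic step size rule brings
support detection and root finding below order $\kappa K$ iterations. Sampling the
variables, with a line search on the sampling weights, reduces this to the cube root, and
no rule does better in the range of Corollary \ref{cor:sharp}.

These results count rounds of exact refitting, and the lower bounds are not bounds on
running time. RSDAR uses no curvature constant, but exact selection by MRSDAR requires a
penalty level and a threshold. The constants in our proofs are large, and we have not
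tested the algorithms numerically.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:kkt}}\label{app:kkt}

Write $\beta=\beta(\A)$ and $d=d(\A)$. For $j\in\A$, optimality gives
$-\nabla_jF(\beta)\in\lambda_j\partial|\beta_j|$, so $d_j=0$. For $j\notin\A$ we have
$\beta_j=0$. Moving this coordinate a distance $d_j/L$ against the sign of
$\nabla_jF(\beta)$ changes $P$ by at most $-d_j^2/L+d_j^2/(2L)$. This proves \eqref{gain}.

Now let $\beta^*$ be any vector. The quantity
\[
\nabla_jF(\beta)(\beta^*_j-\beta_j)+\lambda_j(|\beta^*_j|-|\beta_j|)
\]
is nonnegative for $j\in\A$, and it is at least $-d_j|\beta^*_j|$ for $j\notin\A$. Summing
over $j$ gives
\begin{equation}\label{gap}
P(\beta)-P(\beta^*)+\frac m2\|\beta-\beta^*\|^2\le\sum_{j\notin\A}d_j|\beta^*_j| .
\end{equation}
This holds with $m=0$ by convexity, and with the RSC constant if Assumption \ref{ass:m}
holds with order $|\A\cup\A^*|$. In particular, $d=0$ implies that $\beta$ minimizes $P$.
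\qed

\subsection{Proof of Theorem \ref{thm:ls}}\label{app:ls}

Suppose that $w^k$ is a probability vector with positive entries. In Step 3, $d^{k+1}$ is
nonnegative and nonzero, so the left side of \eqref{line} increases continuously and
strictly from $1$ to $\infty$. The solution therefore exists and is unique. The new
weights are positive and sum to $(1+\eta+\eta)/(1+2\eta)=1$.

(i) Since $(1+2\eta)/\eta=2+\sqrt B/\log B\le B^3\le p^3$, every weight satisfies
\[
w^r_j\ge\frac{\eta}{p(1+2\eta)}\ge p^{-4}.
\]
The update rule gives
\[
1\ge w^s_j\ge w^r_j\,(1+2\eta)^{-(s-r)}\exp\Big(\sum_{k=r+1}^s\tau^kd^k_j\Big).
\]
Taking logarithms proves \eqref{regret}.

(ii) Condition on the history, and put $\gamma=g^2/(2L)$. We may generate $B$ independent
draws $i_1,\dots,i_B$ from $w^k$, independently of $G$. For $0\le s\le B$ define
\[
S_s=\A^k\cup\{j^k,i_1,\dots,i_s\},\qquad Y_s=f(\A^k)-f(S_s),\qquad
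\mu_s=\sum_jw^k_j\min\{d_j(S_s),g\}^2 .
\]
Then $\A^{k+1}=S_G$, and $Y_s$ is nonnegative and nondecreasing. By \eqref{gain},
\[
\min\{Y_{s+1},2\gamma\}-\min\{Y_s,2\gamma\}
\ge\mathbf 1\{Y_s<\gamma\}\,\frac{\min\{d_{i_{s+1}}(S_s),g\}^2}{2L}.
\]
The index $i_{s+1}$ is independent of $S_s$. Taking expectations and summing over
$0\le s<B$, we obtain
\[
\E\big[\mathbf 1\{Y_G<\gamma\}\mu_G\big]
=\frac1B\sum_{s=0}^{B-1}\E\big[\mathbf 1\{Y_s<\gamma\}\mu_s\big]
\le\frac{4L\gamma}B=\frac{2g^2}B .
\]
By Markov's inequality, with probability at least $3/4$ either $Y_G\ge\gamma$, which is
(a), or $\mu_G\le8g^2/B$.

Suppose that $\mu_G\le8g^2/B$ and that (b) fails. Then $d=d^{k+1}$ satisfies
$\|d\|_\infty<g$ and $\sum_jw^k_jd_j^2\le8g^2/B$. Put $u=(\log B)/5$. We use
$e^x\le1+x+x^2e^u/2$ for $0\le x\le u$, together with the Cauchy--Schwarz inequality, to get
\[
\sum_jw^k_j\big(e^{ud_j/g}-1\big)\le u\sqrt{\frac8B}+\frac{4u^2e^u}B
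=\frac u{\sqrt B}\big(\sqrt8+4ue^{-3u/2}\big)\le\frac{5u}{\sqrt B}=\eta .
\]
Hence $\tau^{k+1}\ge u/g$, which is (c). \qed

\subsection{Proof of Theorems \ref{thm:free} and \ref{thm:rsc}}\label{app:rates}

We treat both theorems at once, taking $m=0$ for Theorem \ref{thm:free}. In either case
\eqref{gap} holds for $\A=\A^k$, $k\le N$. Write $h=h_B\ge1$ and
$R=\|\beta^*_{\I^0}\|_1$. If $R=0$, then $P(\beta^0)\le P(\beta^*)$ and there is nothing to
prove, so assume $R>0$. Define
\[
\Delta_k=P(\beta^k)-P(\beta^*),\qquad V_k=\|\beta^*_{\I^k}\|^2,\qquad
\Phi_k=\Delta_k+\frac m4V_k .
\]
All three sequences are nonincreasing. If $\Delta_k>0$, the algorithm has not stopped by
time $k$. For $t>0$ let
\[
\psi(t)=t\sum_{j\in\A^*\cap\I^0}|\beta^*_j|
\min\Big\{1,\Big(\frac{4t}{m|\beta^*_j|}\Big)^2\Big\},
\]
where the minimum is $1$ if $m=0$. The proof rests on two lemmas.

\begin{lemma}\label{lem:block}
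Let $0\le r<s\le N$ and $\Delta_s>0$. If
$t\sum_{k=r+1}^s\tau^k\ge4\log p+2\eta(s-r)$, then $2\Phi_s\le\Phi_r+\psi(t)$.
\end{lemma}

\begin{proof}
For $r<k\le s$ we have $\|\beta^k-\beta^*\|^2\ge V_k\ge V_s$ and $\I^k\subseteq\I^r$. So
\eqref{gap} gives
\[
\Delta_s+\frac m2V_s\le\sum_{j\in\I^r}d^k_j|\beta^*_j| .
\]
Average these inequalities with weights proportional to $\tau^k$ and apply \eqref{regret}:
\[
\Delta_s+\frac m2V_s\le t\sum_{j\in\I^r}|\beta^*_j|\le\frac m4V_r+\psi(t).
\]
For the last step, a term with $m|\beta^*_j|\ge4t$ is at most $m|\beta^*_j|^2/4$, and every
other term appears in full in $\psi(t)$. Adding $\Delta_s\le\Delta_r$ finishes the proof.
\end{proof}

For $i\ge0$ put
\[
t_i=(11/12)^iLR,\qquad x_i=2\psi(t_i),\qquad D_i=L\psi(t_i)/t_i^2 .
\]
The sequence $x_i$ decreases strictly to $0$, and
$x_{i+1}\ge(11/12)^3x_i\ge\frac34x_i$.

\begin{lemma}\label{lem:levels}
Let $\epsilon>0$ and
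\[
Z=\sum_{i:\,x_i>\epsilon}\Big(28(h^2D_i)^{1/3}+\frac{12800D_i}B+1\Big).
\]
If $N\ge\max\{2,8Z\}$, then $\Prob(\Delta_N>\epsilon)\le e^{-N/16}$.
\end{lemma}

\begin{proof}
By \eqref{gap}, \eqref{gain} and the choice of $j^0$,
\[
\Delta_1\le R\|d^0\|_\infty-\frac{\|d^0\|_\infty^2}{2L}\le\frac{LR^2}2 .
\]
Since $m\le L$, we have $\psi(t_0)=LR^2$ and $\Phi_1\le\frac34LR^2\le x_0$. Hence every
time $k\ge1$ with $\Delta_k>\epsilon$ has a unique \emph{level} $i$, defined by
$x_{i+1}<\Phi_k\le x_i$, and this level satisfies $x_i>\epsilon$. Set
\[
a_i=\min\big\{(D_i/h)^{1/3},\ \sqrt B/40\big\},\qquad g_i=a_it_i .
\]
Call a time $k\in\{1,\dots,N-1\}$ \emph{good} if $\Delta_k\le\epsilon$, or if it has level
$i$ and one of the alternatives in \eqref{tri} holds with $g=g_i$. The level is known
before the draws are made. By Theorem \ref{thm:ls}(ii), each time is good with conditional
probability at least $3/4$. By the Azuma--Hoeffding inequality, the probability that at
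most $(N-1)/2$ times are good is at most $e^{-(N-1)/8}\le e^{-N/16}$.

It remains to show that at most $(N-1)/2$ times are good when $\Delta_N>\epsilon$. In that
case all times in $\{1,\dots,N-1\}$ have levels. Those of level $i$, if there are any, form
an interval $\{r,\dots,s\}$, whose length we call $\ell_i$. We count the good times with
$r\le k<s$.

The total decrease of $P$ from time $r$ to time $N$ is less than $\Delta_r\le x_i$. So (a)
occurs at most $2Lx_i/g_i^2=4D_i/a_i^2$ times. If (b) holds at $k$, the index $j^{k+1}$
gives $P(\beta^{k+1})-P(\beta^{k+2})\ge g_i^2/(2L)$, and $k+2\le N$. So (b) also occurs at
most $4D_i/a_i^2$ times.

Suppose that (c) occurs $\nu\ge1$ times. We have
\[
2\Phi_s>2x_{i+1}\ge\tfrac32x_i\ge\Phi_r+\psi(t_i),
\]
so the hypothesis of Lemma \ref{lem:block} must fail for $t=t_i$. Therefore
\[
\nu\,\frac{\log B}{5a_i}\le t_i\sum_{k=r+1}^s\tau^k<4\log p+2\eta\ell_i .
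\]
This gives $\nu\le20a_ih+10a_i\ell_i/\sqrt B\le20a_ih+\ell_i/4$.

Allowing one more for $k=s$, the number of good times of level $i$ is at most
\[
\frac{\ell_i}4+20a_ih+\frac{8D_i}{a_i^2}+1
\le\frac{\ell_i}4+28(h^2D_i)^{1/3}+\frac{12800D_i}B+1 .
\]
Summing over the levels gives at most $(N-1)/4+Z\le(N-1)/2$ good times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
With $m=0$ we have $\psi(t)=Rt$ and $D_i=(12/11)^i\ge1$. The condition $x_i>\epsilon$ means
$D_i<2LR^2/\epsilon$. Summing geometric series,
\[
Z\le C\Big[\Big(\frac{h^2LR^2}\epsilon\Big)^{1/3}+\frac{LR^2}{B\epsilon}\Big].
\]
If $\epsilon$ is a large enough constant multiple of $LR^2(h^2/N^3+1/(BN))$, then
$8Z\le N$. Apply Lemma \ref{lem:levels} and use $R\le\|\beta^*\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rsc}]
Put $\xi_{ij}=m|\beta^*_j|/(4t_i)$. Then
\[
D_i=4\kappa\sum_{j\in\A^*\cap\I^0}\min\{\xi_{ij},\xi_{ij}^{-1}\}.
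\]
For fixed $j$, the numbers $\xi_{ij}$ form a geometric sequence with ratio $12/11$, so
$\sum_i\min\{\xi_{ij},\xi_{ij}^{-1}\}\le24$. Consequently
\begin{equation}\label{sumD}
\sum_iD_i\le96\kappa K .
\end{equation}
The terms $D_i/B$ thus contribute at most $C\kappa K/B$ to $Z$. For the other terms we
split the levels into two groups.

If $t_i\ge mR/K$, then $\psi(t)\le Rt$ gives $D_i\le(12/11)^i\le\kappa K$. These levels
contribute at most $Ch^{2/3}\sum(12/11)^{i/3}\le C(h^2\kappa K)^{1/3}$.

Since $\psi(t)\le4Kt^2/m$, every other level with $x_i>\epsilon$ satisfies
\[
\sqrt{m\epsilon/(8K)}<t_i<mR/K .
\]
The squared ratio of the two endpoints is
$8mR^2/(K\epsilon)\le8m\|\beta^*_{\I^0}\|^2/\epsilon$, so there are at most $C\Lambda$ such
levels. By H\"older's inequality and \eqref{sumD}, they contribute at most
$C(\kappa K)^{1/3}(h\Lambda)^{2/3}+C\Lambda$.

Hence \eqref{count} implies $N\ge\max\{2,8Z\}$, and Lemma \ref{lem:levels} applies.
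\end{proof}

\subsection{Proof of Theorem \ref{thm:supp}}\label{app:supp}

Put $K_s=2^{-s}K$ and $\epsilon_s=m\theta^2K_s/16$, and let $P_s$ be the objective of stage
$s$. Say that stage $s$ \emph{succeeds} if
$P_s(\hat\beta^s)\le P_s(\beta^*)+\epsilon_s$. We claim that, if all earlier stages
succeed, then
\begin{equation}\label{inv}
|U_s\triangle\A^*|\le K_s,\qquad\text{and}\qquad
\|\beta^*_{U_s^c}\|^2\le4\theta^2K_s\ \text{ for }s\ge1 .
\end{equation}
This is clear for $s=0$.

Suppose that \eqref{inv} holds and that stage $s$ succeeds. Let
$z=\hat\beta^s-\beta^*$. Since $|U_s\cup\A^*|\le2K$, we have $\|z\|_0\le2K+BN$. By RSC and
Assumption \ref{ass:sig},
\begin{align*}
\frac m2\|z\|^2
&\le\epsilon_s+\lambda\sum_{j\notin U_s}\big(|\beta^*_j|-|\hat\beta^s_j|\big)
+\lambda\sum_{j\notin\A^*}|z_j|\\
&\le\epsilon_s+\lambda\sum_{j\in U_s\triangle\A^*}|z_j|
\le\epsilon_s+\frac{\lambda^2K_s}m+\frac m4\|z\|^2 .
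\end{align*}
In the second step, the terms with $j\notin U_s\cup\A^*$ cancel. Since
$\lambda\le m\theta/4$, it follows that $\|z\|^2\le\theta^2K_{s+1}$. An index in
$U_{s+1}\setminus\A^*$ has $|z_j|>\theta$. An index in $\A^*\setminus U_{s+1}$ has
$|z_j|\ge|\beta^*_j|-\theta\ge|\beta^*_j|/2\ge\theta$. Both parts of \eqref{inv} follow for
$s+1$. After the last stage $K_{s+1}<1$, so $U_{s+1}=\A^*$.

To bound the failure probability, apply Theorem \ref{thm:rsc} to stage $s$, conditionally
on the success of the earlier stages. The sparsity bound is $K_s\ge1$ and the tolerance is
$\epsilon_s$. The logarithmic factor of that theorem is at most
$\log(e+64e^{2\Lambda})\le C\Lambda$ for $s=0$. By \eqref{inv}, it is at most $\log(e+64)$
for $s\ge1$. Since $\kappa K_s\ge1$, stage $s$ needs at most
\[
C\,2^{-s/3}\Big((\kappa K)^{1/3}(h_B\Lambda)^{2/3}+\frac{\kappa K}B+\Lambda\Big)
\]
iterations. This is at most $N_s$ if the constant in the hypothesis, call it $C_0$, is
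large enough.

Finally, $N\ge C_0K^{1/3}$. So there are at most $1+3\log_2N$ stages, and
$N_s\ge K^{-1/6}N\ge\sqrt{C_0N}$. For large $C_0$, the probability that some stage fails is
at most
\[
(1+3\log_2N)\,e^{-\sqrt{C_0N}/16}\le e^{-\sqrt N}.
\]
The number of refits is at most
$\sum_s(N_s+1)\le N/(1-2^{-1/6})+2(1+3\log_2N)\le10N$. Each of them involves at most
$|U_s|+BN\le2K+BN$ variables. \qed

\subsection{A family of hard instances}\label{app:family}

The true variables will form a chain of $H$ groups. Each group is hidden among $\ell-1$
layers of decoys, which have the same gradient as the true variables until they are tried.

Fix integers $H,\ell,b\ge1$ and numbers $q\in(0,1]$ and $m\in[0,1]$. Put
\[
\bar n=H\ell,\qquad W=\sum_{i=0}^{H-1}q^i .
\]
Let $u_0,\dots,u_{\bar n-1}$ be the standard basis of $\mathbb R^{\bar n}$, and let
$u_{\bar n}=0$. For $1\le v\le\bar n$ define
\[
a(v)=\ell\lfloor(v-1)/\ell\rfloor,\qquad
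z_v=\begin{cases}u_{a(v)}-q\,u_v,&\ell\mid v,\\ u_{a(v)}-u_v,&\ell\nmid v.\end{cases}
\]
Let $J_0,J_1,\dots,J_{\bar n}$ be a partition of $\{1,\dots,p\}$ such that, for $v\ge1$,
$|J_v|\ge b$, with equality when $\ell\mid v$. With $s_v(\beta)=\sum_{j\in J_v}\beta_j$,
set
\begin{equation}\label{hard}
F(\beta)=\frac12\Big\|u_0-\sum_{v=1}^{\bar n}s_v(\beta)z_v\Big\|^2
+\frac m2\Big(\|\beta\|^2-\sum_{v=1}^{\bar n}\frac{s_v(\beta)^2}{|J_v|}\Big).
\end{equation}
Let $\beta^*$ equal $q^{i-1}/b$ on $J_{i\ell}$ for $1\le i\le H$, and zero elsewhere. Then
$\|\beta^*\|_0=bH$ and $\|\beta^*\|_1=W$.

\begin{lemma}\label{lem:geom}
Suppose that $m\le b/(2\ell W^2)$. Then \eqref{hard} is a noiseless instance with solution
$\beta^*$, and its matrix satisfies $\Sigma_{jj}\le2+m$ and $\Sigma\succeq mI$. If $\beta$
vanishes on $J_{\bar n}$, then $F(\beta)\ge q^{2H}m\|\beta^*\|^2$. If also $q=1$, then
$F(\beta)\ge1/(2\bar n)$.
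\end{lemma}

\begin{proof}
Both terms of \eqref{hard} are nonnegative. The first vanishes at $\beta^*$ because
$\sum_iq^{i-1}z_{i\ell}=u_0$. The second vanishes because $\beta^*$ is zero on $J_0$ and
constant on each other $J_v$. So $F$ is a noiseless instance, and $\Sigma_{jj}\le2+m$
because $\|z_v\|^2\le2$.

Let $s\in\mathbb R^{\bar n}$, $y=\sum_vs_vz_v$ and $s_0=0$. Then $y_v=-s_v$ whenever
$\ell\nmid v$, and
\[
\omega_i:=s_{i\ell}-qs_{(i-1)\ell}=\sum_{v=(i-1)\ell}^{i\ell-1}y_v\qquad(1\le i\le H).
\]
Hence $\|\omega\|^2\le\ell\|y\|^2$. Since $s_{i\ell}=\sum_{k\le i}q^{i-k}\omega_k$, Young's
inequality gives $\sum_is_{i\ell}^2\le W^2\|\omega\|^2$. Therefore
$\|s\|^2\le(1+\ell W^2)\|y\|^2\le2\ell W^2\|y\|^2$. Taking $s_v=s_v(\beta)$, we find
\[
\beta^\top\Sigma\beta\ge\|y\|^2+m\|\beta\|^2-\frac mb\|s\|^2\ge m\|\beta\|^2 .
\]

Let $c_v=q^{-\lfloor v/\ell\rfloor}$ for $0\le v<\bar n$. Then $\langle c,u_0\rangle=1$,
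and $\langle c,z_v\rangle=0$ for $v<\bar n$. If $\beta$ vanishes on $J_{\bar n}$, the
Cauchy--Schwarz inequality gives
\[
F(\beta)\ge\frac1{2\|c\|^2}=\frac{q^{2(H-1)}}{2\ell W_2},\qquad
\text{where } W_2=\sum_{i=0}^{H-1}q^{2i}\le W .
\]
For $q=1$ this bound is $1/(2\bar n)$. In general
$m\|\beta^*\|^2=mW_2/b\le W_2/(2\ell W^2)\le1/(2\ell W_2)$, which gives the remaining claim.
\end{proof}

For $0\le v<\bar n$ let
\[
R_v=J_{v+1}\cup\dots\cup J_{a(v+1)+\ell},\qquad\K_v=(J_1,\dots,J_v,R_v).
\]
Thus $\K_v$ reveals the first $v$ sets, but only the union of the sets that remain in the
current group. It determines $\K_{v-1}$. Call a set \emph{$v$-safe} if it is contained in
$J_0\cup J_1\cup\dots\cup J_v$.

\begin{lemma}\label{lem:info}
On vectors with $v$-safe support, $F$ and $\nabla F$ are given by formulas that depend on
the partition only through $\K_v$.
\end{lemma}

\begin{proof}
For such a vector $\beta$ we have $s_k(\beta)=0$ for $k>v$. This proves the claim for $F$.
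The residual $\rho=u_0-\sum_{k=1}^vs_k(\beta)z_k$ lies in the span of $u_0,\dots,u_v$. For
$k>v$ we therefore have $\langle\rho,z_k\rangle=\rho_{a(k)}$, which is zero unless
$a(k)=a(v+1)$. Hence
\[
\nabla_jF(\beta)=\begin{cases}
-\langle\rho,z_k\rangle+m\big(\beta_j-s_k(\beta)/|J_k|\big),&j\in J_k,\ 1\le k\le v,\\
-\rho_{a(v+1)},&j\in R_v,\\
m\beta_j,&\text{otherwise.}\end{cases}\qedhere
\]
\end{proof}

In the next two proofs the method has at most $\bar n-2$ rounds. By adding idle rounds, we
may assume that it names sets $\A_1,\dots,\A_{\bar n-2}$ and that its output has support
$\A_{\bar n-1}$. If every $\A_v$ is $v$-safe, then the output vanishes on
$J_{\bar n}\subseteq\A^*$. The nonzero values of $\beta^*$ do not depend on the partition,
so they may be disclosed to the method.

\subsection{Proof of Theorem \ref{thm:det}}\label{app:det}

Take $H=1$, $q=1$, $b=K$, $m=3/\kappa$ and $\ell=\bar n=\lfloor\kappa K/6\rfloor$. The
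method has at most $\bar n-2$ rounds. Since $W=1$ and $m\le K/(2\ell)$, Lemma
\ref{lem:geom} gives condition $\kappa$ with $L=3$.

We build the partition while the method runs. Fix a set $R_0$ of $(\bar n-1)T+K\le p$
indices, and let $J_0$ be its complement. When the method names $\A_v$, where
$1\le v\le\bar n-1$, choose a set $J_v$ of size $T$ with
\[
\A_v\cap R_{v-1}\subseteq J_v\subseteq R_{v-1},
\]
and put $R_v=R_{v-1}\setminus J_v$. This fixes $\K_v$ and makes $\A_v$ a $v$-safe set.
Answer the round by the formulas of Lemma \ref{lem:info}. At the end, let
$J_{\bar n}=R_{\bar n-1}$, which has $K$ elements. All answers are correct for the
resulting instance, and the output is disjoint from $J_{\bar n}=\A^*$. \qed

\subsection{Proof of Theorem \ref{thm:rand}}\label{app:rand}

Put $h=h_T\ge5$, $\ell=\lfloor h/5\rfloor\in[h/10,h/5]$ and $Q=T^3$. The parameters chosen
below will satisfy $bH\le T$ and $N+2\le\bar n\le T$. Prescribe the sizes
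\[
|J_v|=b\,Q^{\,a(v)+\ell-v}\qquad(1\le v\le\bar n).
\]
Their sum is at most $2bHQ^{\ell-1}\le T^{5\ell}/Q\le p/Q$. Let $J_0$ hold the remaining
indices, and choose the partition uniformly at random among those with these sizes.

Fix the random seed of the method. Consider an auxiliary run in which round $v$ is answered
by the formulas of Lemma \ref{lem:info} for $\K_v$, whether or not $\A_v$ is $v$-safe. If
the method is undefined on some sequence of answers, let it name the empty set. In this run,
$\A_v$ is a function of $\K_{v-1}$.

Given $\K_{v-1}$, the partition is uniform among those consistent with it. We bound the
conditional probability that a fixed index $j$ lies in $\bigcup_{k>v}J_k$.
\begin{itemize}
\item If $j\in J_1\cup\dots\cup J_{v-1}$, the probability is zero.
\item If $j\in R_{v-1}$, it equals $1-|J_v|/|R_{v-1}|$. This is at most $1/Q$, because the
sizes within a group decrease by the factor $Q$.
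\item For any other $j$, it is at most $(p-|J_0|)/p\le1/Q$.
\end{itemize}
By a union bound, with probability at least $1-\bar nT/Q\ge1-1/T$ every $\A_v$ is $v$-safe.
On this event, induction on $v$ shows that the auxiliary run is the true run. Averaging
over the seed, we find a fixed partition for which the output vanishes on $J_{\bar n}$ with
probability at least $1-1/T$. It remains to choose the parameters.

(i) Let $H_0=N_*/h=(\kappa K\Lambda^2/h)^{1/3}$, so that $12\Lambda\le H_0\le K$. Take
\[
H=\lfloor H_0/3\rfloor,\qquad b=\lfloor K/H\rfloor,\qquad q=e^{-\Lambda/H},\qquad
m=3/\kappa .
\]
Then $H\ge H_0/4\ge3\Lambda$ and $K/2\le bH\le K\le T$. Also
$W\le1/(1-q)\le1+H/\Lambda\le2H/\Lambda$. Hence
\[
\frac b{2\ell W^2}\ge\frac{K\Lambda^2}{16\ell H^3}
\ge\frac{5\cdot27\,K\Lambda^2}{16\,hH_0^3}=\frac{135}{16\kappa}\ge m .
\]
Lemma \ref{lem:geom} gives condition $\kappa$ with $L=3$. The dynamic range is
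$q^{-(H-1)}\le e^\Lambda$.

We have $\bar n\ge\max\{3,N_*/40\}$, so $\bar n-2\ge\bar n/3\ge N_*/120\ge N$. Moreover
$N_*^3=\kappa K(h\Lambda)^2\le\kappa KN_*^2$, so $\bar n\le N_*\le\kappa K\le T$. Thus the
argument above applies. An output that vanishes on $J_{\bar n}$ misses part of $\A^*$. By
Lemma \ref{lem:geom}, its loss is at least
$q^{2H}m\|\beta^*\|^2=e^{-2\Lambda}m\|\beta^*\|^2$.

(ii) Take $q=1$, $m=0$, $b=1$ and $H=\lceil(N+2)/\ell\rceil$. Since $N\ge h\ge5$, we have
$N+2\le\bar n\le N+2+\ell\le2N\le T$. Here $L=2$ and
$\|\beta^*\|_1=H=\bar n/\ell\le20N/h$. An output that vanishes on $J_{\bar n}$ has loss at
least
\[
\frac1{2\bar n}\ge\frac1{4N}\ge\frac{L\|\beta^*\|_1^2h^2}{3200N^3}.
\]
This completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:sharp}}\label{app:sharp}

Rescaling $F$ and $\beta$ gives the hard instances any prescribed values of $L$ and
$\theta$, without changing $\kappa$ or the dynamic range. They satisfy Assumption
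\ref{ass:sig} because $\nabla F(\beta^*)=0$. The randomized lower bound is then Theorem
\ref{thm:rand}(i). The deterministic one is Theorem \ref{thm:det}, since
$p\ge T^2\ge\kappa KT$ and $\kappa K\ge N_*\ge60$.

For the upper bound, run MRSDAR with $N=\lceil C_1N_*\rceil$ and
$B=\lfloor T/(2N)\rfloor$, and abandon the run if a working set exceeds $T$ elements. Here
$C_1$ is a large absolute constant, and the constant $C$ in the corollary is large compared
with $C_1$. Since $N_*\le T^{2/3}$ and $T\ge C\kappa K\ge C$, we have
\[
B\ge\frac T{4N}\ge T^{1/4},\qquad h_B\le4h_T,\qquad
\frac{\kappa K}B\le\frac{4N}C,\qquad 2K+BN\le T .
\]
Together with $\Lambda\le N_*$, these inequalities give \eqref{count}. By Theorem
\ref{thm:supp}, the method returns $\A^*$ within $10N=O(N_*)$ rounds with probability at
least $2/3$. \qed

\end{document}
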